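# Policy Learning at the Canonical Rate in Distributionally Robust Bayesian Diffusion Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian diffusion control and its distributionally robust version (DRBC), the prior is usually accessed through $n$ samples. For a fixed policy this costs $O_p(n^{-1/2})$. A learned policy, however, has seen the samples and can probe for them in continuous time. We prove that this does not change the rate. For control-affine drifts with coefficients bounded by $\kappa$, the expected error is at most $e^{C(1+\kappa^2T)}n^{-1/2}$ uniformly over **all** admissible policies, where $T$ is the horizon and $C$ is absolute. The parameter space is arbitrary, and the coefficients may be path dependent and merely measurable. Both the rate and the exponential dependence on $\kappa^2T$ are necessary. We also show that the conditional values of all policies form a Donsker class for every prior. For Kullback–Leibler ambiguity this gives a limit theorem for the optimal robust value and $o_p(n^{-1/2})$ regret for the learned policy. For optimal-transport ambiguity in Lipschitz parametric models it gives the canonical rate up to logarithms. The main tool is a Khintchine inequality for stochastic exponentials whose controls depend on the signs.

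## 1 Introduction

A Bayesian controller treats the unknown part of a diffusion as a random element with a prior, and learns about it while acting. Since the prior may be wrong, Blanchet, Cheng, Ling, Liu and Liu [1] let an adversary perturb it once, at time zero. They derive a dual form of the robust value and prove a central limit theorem (CLT) for evaluating one fixed policy from samples of the prior.

The goal of DRBC is to find a good policy, and a fixed-policy guarantee does not cover a policy trained on the samples. Such a policy chooses its own experiments at a continuum of times. It could try to recognize the training parameters and do well only on them. The usual remedies restrict the policy class, regularize it, or count the decision epochs. The first two change the control problem, and the third is unavailable in continuous time.

We show that for bounded control-affine diffusions no remedy is needed. One may replace the prior by $n$ samples and optimize over every admissible control, at a loss of order $n^{-1/2}$.

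### 1.1 Our Contributions

- We prove an $n^{-1/2}$ bound, uniform over all admissible policies, whose constant depends only on $\kappa^2T$. We also prove the corresponding functional CLT (Theorem 3.1). Both rest on a Khintchine inequality with feedback (Theorem 3.2).
- For Kullback–Leibler (KL) ambiguity we obtain finite-sample bounds, the limit law of the optimal robust value, and $o_p(n^{-1/2})$ regret (Theorem 4.1).
- For optimal-transport ambiguity, a direction proposed in [1], we obtain the rate $n^{-1/2}$ up to logarithms. It is linear in the parameter dimension and uniform in the radius (Theorem 4.2).
- We show that no learning rule improves the worst-case rate or avoids an exponential in $\kappa^2T$. We also show that the uniform bound fails if the drift is bounded only in an integrated sense (Theorem 5.1).

### 1.2 Related Work

Within DRBC, [1] treats a fixed policy, and [2] treats the Merton problem with Wasserstein ambiguity through its closed-form solution. In the Merton problem the control does not affect the observations, so our uniform bound reduces there to a variance computation. Learning rates for discrete-time robust control with a stagewise adversary are given in [3].

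Sampling the prior is also the basis of meta reinforcement learning. Tamar, Soudry and Zisselman [4] bound generalization for finite discrete-time models by counting policies or by regularizing them. Rimon, Tamar and Adler [5] estimate the prior density, with rates that depend on the parameter dimension.

Melnikov and Milz [6] prove the rate $n^{-1/2}$ for open-loop control of smooth control-affine ordinary differential equations with a strongly convex penalty. Milz and Shapiro [7] prove CLTs for discrete-time control with sampled noise. Bayraktar, Ekren, He and Zhang [8] estimate the error of particle approximations to the value of a controlled filtering problem, using equations on Wasserstein space. They work with a controlled hidden diffusion, whereas our hidden element is arbitrary but uncontrolled, so neither result contains the other.

*To our knowledge, no earlier result gives the canonical rate uniformly over all continuous-time feedback policies with no regularity or dimension assumption on the unknown drift.*

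Several tools are borrowed. The trace computation in Appendix B is the standard one behind the noncommutative Khintchine inequality [9, 10]. Level-by-level martingale estimates for adaptive noisy queries appear in [11], with logarithmic losses at each level. The passage from a functional CLT to a limit law for optimal values follows Shapiro [12].

## 2 Bayesian Control with a Sampled Prior

### 2.1 Bayesian Diffusion Control

We use the weak formulation. Let $Y$ be the canonical process on $C([0,T];\mathbb R^d)$, with Wiener measure $P_0$, expectation $E_0$ and augmented filtration $\mathcal F$. The latent element $B$ takes values in a measurable space $\mathbb B$ and has prior $\mu$. An admissible control is any $\mathcal F$-progressive process $\pi$ with values in an action space $U$. The observation satisfies
$$dY_t=a(t,B,Y,\pi_t)\,dt+dW_t .$$
The control earns an $\mathcal F_T$-measurable payoff $F^\pi$, for example $\int_0^Tg(t,X_t,\pi_t)\,dt+h(X_T)$, where the state $X$ is a functional of $(Y,\pi)$.

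**Assumption 2.1.** We have $|F^\pi|\le1$ for all $\pi$, and
$$a(t,b,y,u)=a_0(t,y,u)+A(t,b,y)\,\psi(t,y,u).$$
The coefficients $a_0\in\mathbb R^d$, $A\in\mathbb R^{d\times d'}$ and $\psi\in\mathbb R^{d'}$ are jointly measurable and progressive in $(t,y)$, and
$$|a_0|\le\kappa,\qquad \|A\|_{\rm HS}\le\kappa,\qquad|\psi|\le1 .$$

Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Write $a_t^\pi(b)=a(t,b,Y,\pi_t)$. Given $B=b$, the law of $Y$ has density $L_T^\pi(b)$ with respect to $P_0$, where
$$L^\pi_t(b)=\exp\Big(\int_0^ta^\pi_s(b)\cdot dY_s-\frac12\int_0^t|a^\pi_s(b)|^2ds\Big).$$
The conditional value is $Z_\pi(b)=E_0[F^\pi L^\pi_T(b)]$. A *policy* is a finite lottery over controls, drawn at time zero. The class $\mathcal Z$ of conditional values of policies is therefore convex.

**Remark 2.2.** The assumption covers every bounded drift that is affine in a bounded control, including drifts with an unknown, state-dependent control gain. It also covers every bounded drift when $U$ is finite, with $\psi$ the indicator vector of the action. A known invertible volatility $\Sigma$ is included by setting $dX=\Sigma(t,X)\,dY$. The element $B$ may be an entire drift function, or the path of a hidden factor. The linear–quadratic model of [1] is covered when the parameter and the control are bounded and the state is stopped on leaving a ball.

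### 2.2 Robust Values and Their Empirical Versions

Write $\nu(f)=\int f\,d\nu$. Let $b_1,\dots,b_n$ be independent draws from $\mu$, with empirical measure $\mu_n$, and put $\mathbb G_n=\sqrt n(\mu_n-\mu)$. For $\delta>0$, KL duality [1, Theorem 3.1] gives
$$\mathcal R_\delta(\pi;\mu):=\inf_{{\rm KL}(\nu\|\mu)\le\delta}\nu(Z_\pi)=\sup_{\lambda>0}\big\{-\lambda\delta-\lambda\log\mu(e^{-Z_\pi/\lambda})\big\}.\tag{1}$$
The true and sampled optimal values are
$$V(\delta)=\sup_\pi\mathcal R_\delta(\pi;\mu),\qquad V_n(\delta)=\sup_\pi\mathcal R_\delta(\pi;\mu_n).$$
In the sampled problem the posterior is a vector in $\mathbb R^n$, whatever $\mathbb B$ is. We measure the error caused by this replacement, treating $Z_\pi(b_i)$ as known.

Throughout, $C$ denotes an absolute constant and
$$K=e^{C(1+\kappa^2T)}.$$
The value of $C$ may change between occurrences.

## 3 Uniform Policy Evaluation

**Theorem 3.1.** *Under Assumption 2.1, the following hold for every prior $\mu$.*

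*(i) For all $n\ge1$,*
$$E\sup_{\pi}\big|\mu_n(Z_\pi)-\mu(Z_\pi)\big|\le E\sup_{\pi}\Big\|\int L_T^\pi(b)\,(\mu_n-\mu)(db)\Big\|_{L^2(P_0)}\le\frac K{\sqrt n}.$$
*The first supremum is over policies and the second over controls.*

*(ii) The class $\mathcal Z$ is $\mu$-Donsker. That is, $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal Z)$ to a tight Gaussian process.*

The middle term in (i) dominates the total variation distance between the observation laws under $\mu_n$ and $\mu$. So even a controller who knows the samples cannot tell, with expected advantage above $K/\sqrt n$, whether $B$ is a training sample or a fresh draw. In particular, a Bayes-optimal policy for $\mu_n$ has expected regret at most $2K/\sqrt n$ under $\mu$.

Symmetrization reduces (i) to a bound on $\sum_i\varepsilon_iL^\pi_T(b_i)$ in which the control is chosen after seeing all the signs $\varepsilon_i$. The terms are then neither independent nor orthogonal. The next theorem shows that they still cancel as orthogonal terms would.

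**Theorem 3.2 (Khintchine inequality with feedback).** *Let $\varepsilon$ be uniform on $\{-1,1\}^n$ and independent of $Y\sim P_0$. For each value of $\varepsilon$, let $a^\varepsilon\in\mathbb R^d$ and $\psi^\varepsilon\in\mathbb R^{d'}$ be progressive processes with $|a^\varepsilon|\le\kappa$ and $|\psi^\varepsilon|\le1$. Let $A_1,\dots,A_n\in\mathbb C^{d\times d'}$ be progressive processes, not depending on $\varepsilon$, with $\|A_i\|_{\rm HS}\le\kappa$. Define*
$$dL_i=L_i\,(a^\varepsilon+A_i\psi^\varepsilon)\cdot dY,\qquad L_i(0)=1 .$$
*Then for all $t\le T$ and all $\mathcal F_T$-measurable random vectors $c_1,\dots,c_n$ in a Euclidean space,*
$$E\Big|\sum_{i=1}^n\varepsilon_ic_iL_i(t)\Big|^2\le K^2\sum_{i=1}^n\|c_i\|^2_{L^8(P_0)} .$$

Here $x\cdot y=\sum_mx_my_m$, without conjugation.

The idea of the proof is as follows. Under $P_0$ every control sees the same path $Y$. We fix that path and study the Gram matrix of the functions $\varepsilon\mapsto\varepsilon_iL_i$. A direct Schatten-norm estimate loses a factor that grows with $n$, because of the $n$ diagonal entries. We therefore remove the diagonal. The effective rank of what remains is governed by the same problem for products of two functions, and it enters only through a small power. Repeating this for products of $k$ functions gives a sequence of norms $h_k$ with
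$$\log h_k\le Ck^4(1+\kappa^2T)+\tfrac1{512}\log h_{4k}.$$
Since $4^4<512$, this recursion bounds $h_1$ independently of $n$.

## 4 Policy Learning

### 4.1 KL Prior Uncertainty

The function $V$ is convex and nonincreasing. We assume that
$$V(\delta)>\lim_{\delta'\to\infty}V(\delta'),\tag{2}$$
so that a larger radius would still help the adversary. This plays the role of the no-atom assumption in [1]. Put $g(\lambda)=\sup_\pi\{-\lambda\log\mu(e^{-Z_\pi/\lambda})\}$. This function is nondecreasing, and $g(0+)\le V(\delta')$ for all $\delta'$. By (2) we can therefore fix $\lambda_0>0$ with
$$\Delta:=V(\delta)-g(\lambda_0)>0 .$$

**Theorem 4.1.** *Let Assumption 2.1 and (2) hold. Let $\hat\pi_n$ be any policy with $\mathcal R_\delta(\hat\pi_n;\mu_n)\ge V_n(\delta)-\eta_n$, where $\eta_n\ge0$ is deterministic.*

*(i) With $e_n=Ke^{2/\lambda_0}/\sqrt n$,*
$$E|V_n(\delta)-V(\delta)|\le e_n,\qquad E\big[V(\delta)-\mathcal R_\delta(\hat\pi_n;\mu)\big]\le\frac{4e_n+2\eta_n}{\Delta}.$$

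*(ii) The KL ball contains a unique least favorable prior $\nu^*$, meaning one with $\sup_\pi\nu^*(Z_\pi)=V(\delta)$. Put $\lambda_-=-V'(\delta+)$ and $\lambda_+=-V'(\delta-)$, and let $N\sim\mathcal N(0,\chi^2(\nu^*\|\mu))$. Then*
$$\sqrt n\,\big(V_n(\delta)-V(\delta)\big)\Rightarrow\max\{\lambda_-N,\lambda_+N\}.$$
*For all but countably many such $\delta$, the limit is $\mathcal N\big(0,\;V'(\delta)^2\chi^2(\nu^*\|\mu)\big)$.*

*(iii) If $\eta_n=o(n^{-1/2})$, then $V(\delta)-\mathcal R_\delta(\hat\pi_n;\mu)=o_p(n^{-1/2})$.*

The Gaussian variance agrees with the fixed-policy formula of [1] for an optimal policy with exact inner expectations. Thus, wherever $V$ is differentiable, optimizing over all policies adds no first-order statistical error. We do not assume that an optimal policy exists or is unique.

### 4.2 Optimal-Transport Prior Uncertainty

Let $\mathbb B\subset\mathbb R^m$ be compact with diameter $D$. Let $c\ge0$ be a continuous cost on $\mathbb B\times\mathbb B$ that vanishes exactly on the diagonal. Define $\mathcal R^c_\delta(\pi;\mu)$ as the infimum of $\nu(Z_\pi)$ over the priors $\nu$ on $\mathbb B$ whose optimal transport cost from $\mu$ is at most $\delta$.

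**Theorem 4.2.** *Let Assumption 2.1 hold, and suppose that $\|A(t,b,y)-A(t,b',y)\|_{\rm HS}\le\ell|b-b'|$. Then for $n\ge2$,*
$$E\sup_{\pi,\ \delta>0}\big|\mathcal R^c_\delta(\pi;\mu_n)-\mathcal R^c_\delta(\pi;\mu)\big|\le\frac{K\,m\,\log n\,\log\big(n(2+D\ell\sqrt T)\big)}{\sqrt n}.$$

The same bound applies to the optimal values, and twice the bound applies to the regret of an empirical optimizer. By comparison, estimating the prior itself in Wasserstein distance has worst-case rate $n^{-1/m}$ for $m\ge3$.

## 5 Sharpness Examples

**Theorem 5.1.**

*(i) Let $\kappa^2T\ge1$ and $n\ge1$. There is a model satisfying Assumption 2.1 in which every rule mapping $n$ samples to a policy has, for some prior, expected Bayesian regret at least*
$$C^{-1}\min\{1,\ e^{\kappa^2T/24}n^{-1/2}\}.$$

*(ii) Replace the pointwise bound on $A$ by $\int_0^T\|A(t,b,y)\|_{\rm HS}^2\,dt\le2$ for all $b,y$. Then for every $n$ there is a model with $T=2$, $d=d'=1$ and $a_0=0$ in which $\sup_\pi|\mu_n(Z_\pi)-\mu(Z_\pi)|\ge0.46$ surely.*

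*(iii) If the drift is only required to be bounded, this supremum can stay above $0.68$ almost surely for all $n$.*

By (i) and Theorem 3.1, the worst-case number of samples needed for a small Bayesian regret $\eta$ is $e^{\Theta(\kappa^2T)}\eta^{-2}$ when $\kappa^2T\ge1$. In (ii), every moment of every likelihood ratio is bounded uniformly in $n$. Hence Theorem 3.1 cannot be deduced from a bound on the information carried by a trajectory.

## 6 Conclusion and Future Work

For bounded control-affine diffusions, learning over all admissible policies has the same statistical rate as evaluating one policy. Three limitations remain. We bound the number of prior samples, not the time needed to solve the sampled problem. The absolute constant $C$ produced by the proof is large. Finally, unbounded drifts and controlled observation volatility are not covered.

## Appendix A. Preliminary Definitions and Facts

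For an operator $M$, let $\|M\|_p$ be the $\ell^p$ norm of its singular values $s_1(M)\ge s_2(M)\ge\cdots$. We use the following standard facts.

**(F1)** Schatten classes form a complex interpolation scale. Suppose a bilinear map has norm at most $g$ for two triples of Schatten exponents. Then it has norm at most $g$ for every triple whose reciprocals lie on the segment between theirs [13, Theorem 4.4.1].

**(F2)** For a bounded measurable class, $E\sup_f|\mathbb G_nf|\le2n^{-1/2}E\sup_f|\sum_i\varepsilon_if(b_i)|$. Composing the class with a $j$-Lipschitz function that vanishes at zero multiplies the right side by at most $2j$ [14].

**(F3)** A uniformly bounded Donsker class is totally bounded in $L^2(\mu)$, and $\mathbb G_n$ is asymptotically equicontinuous on it. A Lipschitz function of finitely many such classes is Donsker [14, Section 2.1 and Theorem 2.10.6].

**(F4)** A class $\gamma$-shatters $b_1,\dots,b_v$ if there are levels $r_i$ such that, for each sign vector $\varepsilon$, some $f$ in the class satisfies $\varepsilon_i(f(b_i)-r_i)\ge\gamma$ for all $i$. Let $\eta\le1$. If a $[-1,1]$-valued class on $N$ points $\eta/4$-shatters at most $v$ points, then it has an $\eta$-cover in the supremum norm of log-cardinality at most $C(1+v)\log^2(2N/\eta)$ [15, Theorem 12.8].

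A control enters the likelihood only through the processes $a_0^\pi=a_0(\cdot,Y,\pi)$ and $\psi^\pi=\psi(\cdot,Y,\pi)$, which lie in the separable space $L^4(dt\otimes P_0)$. By Gronwall's inequality, $L_t^\pi(b)\in L^2(P_0)$ is Lipschitz in this pair, uniformly in $(t,b)$. The same holds with $A$ replaced by $zA$ for $|z|\le2$. The function classes below are thus separable in the supremum norm, so their suprema are measurable. Statements about $\hat\pi_n$ are understood in outer probability if it is not measurable.

## Appendix B. Proof of Theorem 3.2

By Brownian scaling we take $\kappa=1$. Put $\Lambda=1+T$ and $\sigma_i=a^\varepsilon+A_i\psi^\varepsilon$. Norms in $L^q(\varepsilon)$ and the expectation $E_\varepsilon$ are taken over the signs, with $(t,Y)$ fixed.

### B.1 Normalization and the Recursion

The modulus $|L_i|$ is the stochastic exponential of $\int\operatorname{Re}\sigma_i\cdot dY$ times $\exp(\frac12\int|\operatorname{Im}\sigma_i|^2dt)$. Let $L_i^*(t)=\sup_{s\le t}|L_i(s)|$. Since $|\operatorname{Re}\sigma_i|\le2$ and $|\operatorname{Im}\sigma_i|\le1$, Doob's inequality gives $\|L_i^*(T)\|_{L^q(P_0)}\le2e^{2qT}$ for every $\varepsilon$ and every $q\ge2$. Define
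$$w_i(t)=\sum_{q=8}^\infty e^{-2q\Lambda}\|L_i^*(t)\|_{L^q(\varepsilon)},\qquad\xi_i=\frac{\varepsilon_iL_i}{w_i},\qquad\xi_S=\prod_{i\in S}\xi_i\quad(S\subset[n]).$$
Each $w_i$ is positive, continuous, nondecreasing and adapted, and it does not depend on $\varepsilon$. Also $\|w_i(T)\|_{L^8(P_0)}\le\sum_{q\ge8}2e^{-2q}\le1$.

By construction, $\|\xi_i\|_{L^q(\varepsilon)}\le e^{2q\Lambda}$ for integers $q\ge8$. Hölder's inequality then gives
$$\|\xi_R\|_{L^q(\varepsilon)}\le e^{2qk^2\Lambda}\qquad(|R|\le k).\tag{3}$$

For a vector $c$ indexed by the $j$-element subsets of $[n]$, put $M_jc=\sum_{|S|=j}c_S\xi_S$. Thus $M_0=1$, and $M_j=0$ for $j>n$. Define
$$Q_k=\max_{j\le k}\|M_j\|_{\ell^2\to L^2(\varepsilon)},\qquad H_k=\max_{j\le k}\|M_j\|_{\ell^2\to L^4(\varepsilon)} .$$

For $J\subset[n]$, conjugating $A_i$ for all $i\in J$ gives another system satisfying the hypotheses. In that system $\xi_i$ is conjugated for $i\in J$. We mark its quantities by a superscript $J$ and set
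$$q_k=\max_J\sup_{t\le T}\|Q^J_k(t)\|_{L^4(P_0)},\qquad h_k=\max_J\sup_{t\le T}\|H_k^J(t)\|_{L^4(P_0)} .$$
These sequences are nondecreasing, finite by (3), and constant for $k\ge n$. They satisfy $q_0=1$ and $1\le q_k\le h_k$.

In the next two lemmas, $k\ge1$, $p\ge4$ is an even integer, $\theta=2/p$, and $C$ does not depend on $p$ or $k$.

**Lemma B.1.** $h_k\le e^{Cpk^2\Lambda}\,q_{2k}\,h_{2k}^{\theta}$.

**Lemma B.2.** $q_k\le e^{Cpk^2\Lambda}\,q_{k-1}\,h_{2k}^{2\theta}$.

*Proof of Theorem 3.2.* Apply Lemma B.2 at levels $1,\dots,2k$ with the same $p$. This gives $q_{2k}\le e^{Cpk^3\Lambda}h_{4k}^{4k\theta}$. Lemma B.1 then yields $h_k\le e^{Cpk^3\Lambda}h_{4k}^{10k/p}$. With $p=5120k$,
$$\log h_k\le Ck^4\Lambda+\tfrac1{512}\log h_{4k}.$$
Iterate from $k=1$. Since $h_{4^j}\le h_n<\infty$, the remainder tends to zero, and
$$\log h_1\le C\Lambda\sum_{j\ge0}(256/512)^j=2C\Lambda .$$

Applying the definition of $Q_1$ to each coordinate of the $c_i$ gives
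$$E_\varepsilon\Big|\sum_i\varepsilon_ic_iL_i\Big|^2=E_\varepsilon\Big|\sum_ic_iw_i\xi_i\Big|^2\le Q_1^2\sum_i|c_i|^2w_i^2 .$$
By Hölder's inequality with exponents $(2,4,4)$, the $P_0$-expectation of the right side is at most $h_1^2\sum_i\|c_i\|_{L^8}^2$. ∎

The pathwise estimates below hold for each conjugated system, so we omit the superscript $J$. Let $P_R$ be the coordinate projection onto the sets $S\supset R$. For $c$ indexed by $j$-element sets,
$$\sum_R|P_Rc|^2=2^j|c|^2.\tag{4}$$
Since $\frac12=\frac1{2p}+\frac{1-\theta}2+\frac\theta4$, Hölder's inequality and (3) give
$$\|\xi_R^{\,s}\,M_jc\|_{L^2(\varepsilon)}\le e^{16pk^2\Lambda}\,Q_j^{1-\theta}H_j^\theta\,|c|\qquad(|R|\le k,\ s\in\{1,2\},\ j\ge0).\tag{5}$$

### B.2 Proof of Lemma B.1

Let $f=M_jc$ with $j\le k$ and $|c|=1$. Then
$$f^2=\sum_R\xi_R^2f_R,\qquad f_R=\sum_{S\cap S'=R}c_Sc_{S'}\,\xi_{S\triangle S'} .$$
Each $f_R$ has degree $2(j-|R|)$. For fixed $R$, a given symmetric difference arises from at most $4^j$ pairs $(S,S')$. By Cauchy–Schwarz, the coefficient vector of $f_R$ has norm at most $2^j|P_Rc|^2$. Now (4) and (5) give
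$$\|f\|_{L^4(\varepsilon)}^2=\|f^2\|_{L^2(\varepsilon)}\le4^ke^{16pk^2\Lambda}Q_{2k}^{1-\theta}H_{2k}^\theta .$$
The right side therefore bounds $H_k^2$, and hence $H_k$. Take $L^4(P_0)$ norms, and use Hölder's inequality and $q_{2k}\ge1$. ∎

### B.3 Proof of Lemma B.2

We may assume $k\le n$. Write $M=M_k$, regarded as an operator into $L^2(\varepsilon)$. We identify any such operator $N$ with its kernel $N(\varepsilon,S)$.

For a matrix $X$ indexed by pairs of $k$-element sets, let $X^\circ$ keep the entries with $S\cap S'=\emptyset$ and set the others to zero. By inclusion–exclusion,
$$X^\circ=\sum_R(-1)^{|R|}P_RXP_R.\tag{6}$$
We study the Hermitian matrix $O=(M^*M)^\circ$. Independence of the signs gives $O(0)=0$.

**Step 1: multipliers.** Let $\alpha$ range over a finite index set. A *multiplier of size $g$* is a vector-valued function
$$\tau(\varepsilon,\alpha)=v(\varepsilon)+\Pi(\alpha)\varphi(\varepsilon)\quad\text{with}\quad\sup|v|+\sup\|\Pi\|_{\rm HS}\,\sup|\varphi|\le g .$$
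For a kernel $N$, let $\tau_mN$ be its entrywise product with the $m$-th coordinate of $\tau$. Let $\operatorname{col}_\tau N$ and $\operatorname{row}_\tau N$ be the block column and block row formed from these operators. We claim that
$$\|\operatorname{col}_\tau N\|_q\le g\|N\|_q,\qquad\|\operatorname{row}_\tau N\|_q\le g\|N\|_q\qquad(q=2,\infty).\tag{7}$$

For $q=2$ this follows from $|\tau|\le g$. For $q=\infty$ we treat the two summands of $\tau$ separately. The summand $v$ is handled by Cauchy–Schwarz in $m$. For the summand $\Pi\varphi$, normalize so that $|\varphi|\le1$ and $\|\Pi\|_{\rm HS}\le1$, and view each entry $\Pi_{ml}$ as a diagonal operator. Cauchy–Schwarz in $l$ gives
$$\sum_mE_\varepsilon\Big|\sum_l\varphi_l\,N\Pi_{ml}c\Big|^2\le\|N\|_\infty^2\sum_{m,l}|\Pi_{ml}c|^2\le\|N\|_\infty^2|c|^2,$$
$$E_\varepsilon\Big|\sum_l\varphi_l\,N\sum_m\Pi_{ml}c_m\Big|^2\le\|N\|_\infty^2\sum_l\Big|\sum_m\Pi_{ml}c_m\Big|^2\le\|N\|_\infty^2\sum_m|c_m|^2 .$$
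This proves (7).

**Step 2: dynamics.** Itô's formula gives $d\xi_S=\xi_S(\sigma_S\cdot dY+\gamma_S\,dt-dG_S)$, where
$$\sigma_S=\sum_{i\in S}\sigma_i,\qquad\gamma_S=\sum_{i<j,\ i,j\in S}\sigma_i\cdot\sigma_j,\qquad G_S=\sum_{i\in S}\log w_i .$$
The multiplier $\sigma_S$ has size $2k$. Next, dropping the superscript $\varepsilon$,
$$\sigma_i\cdot\sigma_j=|a|^2+a^\top(A_i+A_j)\psi+\psi^\top A_i^\top A_j\psi .$$
This is a scalar multiplier of size $1+\sqrt{10}\le5$, with $\varphi=(a\psi^\top,\psi\psi^\top)$. The same holds for $\bar\sigma_i\cdot\sigma_j$. Hence $\gamma_S$ has size $5k^2/2$. Moreover,
$$\tau^1=\bar\sigma_S+\sigma_{S'},\qquad\tau^2=\bar\sigma_S\cdot\sigma_{S'}+\bar\gamma_S+\gamma_{S'}$$
are multipliers indexed by $(S,S')$, of sizes $g_1=4k$ and $g_2=10k^2$.

For $r=1,2$ define
$$\Gamma^r(N,N')(S,S')=E_\varepsilon\big[\overline{N(\varepsilon,S)}\;\tau^r(\varepsilon,S,S')\,N'(\varepsilon,S')\big].$$
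The $d$ components of $\Gamma^1$ are stacked as a block column, and $\circ$ and $P_R$ act on each block. Let $D_1,\dots,D_d$ be the blocks of $D=\Gamma^1(M,M)^\circ$, and let $D_0=\Gamma^2(M,M)^\circ$. These blocks are all Hermitian. With $G=\operatorname{diag}(G_S)$,
$$dO=\sum_{m=1}^dD_m\,dY^m+D_0\,dt-(dG)\,O-O\,(dG).\tag{8}$$

We have the factorizations
$$\Gamma^1(N,N')=(\operatorname{row}_\sigma N)^*N'+(I_d\otimes N^*)\operatorname{col}_\sigma N',$$
$$\Gamma^2(N,N')=(\operatorname{col}_\sigma N)^*\operatorname{col}_\sigma N'+(\operatorname{col}_\gamma N)^*N'+N^*\operatorname{col}_\gamma N'.$$
From now on, $(\Gamma,\tau,g)$ denotes either of the triples $(\Gamma^r,\tau^r,g_r)$. By (7),
$$\|\Gamma(N,N')\|_q\le g\|N\|_\infty\|N'\|_q\qquad(q=2,\infty).$$
Exchanging $S$ and $S'$ conjugates $\tau$, so $\|\Gamma(N,N')\|_2=\|\Gamma(N',N)\|_2\le g\|N\|_2\|N'\|_\infty$. The map $\Gamma$ is bilinear in $(\bar N,N')$, so (F1) gives
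$$\|\Gamma(N,N')\|_p\le g\|N\|_q\|N'\|_{q'}\qquad\text{for }(q,q')=(p,\infty),\ (\infty,p),\ (2p,2p).\tag{9}$$

**Step 3: overlapping pairs.** Put $\beta=2^k\max_{R\ne\emptyset}\|MP_R\|_\infty^2$. Factoring $\xi_R$ out of $MP_Rc$ and using (5) gives
$$\beta\le e^{Cpk^2\Lambda}Q_{k-1}^{2(1-\theta)}H_{k-1}^{2\theta}.\tag{10}$$
We have $P_R\Gamma(M,M)P_R=\Gamma(MP_R,MP_R)$. By (4), also $\sum_R|P_Rc|\,|P_Rc'|\le2^k|c|\,|c'|$. Hence (6) gives
$$\|\Gamma(M,M)-\Gamma(M,M)^\circ\|_\infty\le g\beta,\qquad\|M^*M-O\|_\infty\le\beta.\tag{11}$$

**Step 4: disjoint pairs.** Let $\widetilde M$ be the operator into $L^2(\varepsilon)$ whose columns are $\bar\xi_S\xi_{S'}$, indexed by the disjoint pairs $(S,S')$. Put $\zeta=\|\widetilde M\|_\infty$. The entries of $\Gamma(M,M)^\circ$ at disjoint pairs are the conjugates of the entries of $(\operatorname{row}_\tau\widetilde M)^*\mathbf 1$. So (7) gives
$$\|\Gamma(M,M)^\circ\|_2\le g\zeta.\tag{12}$$

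Let $J$ be a uniformly random subset of $[n]$. A disjoint pair satisfies $S\subset J$ and $S'\subset J^c$ with probability $4^{-k}$. In that case $\bar\xi_S\xi_{S'}=\xi^J_{S\cup S'}$, and $J$ and $S\cup S'$ determine the pair. For a unit vector $\phi\in L^2(\varepsilon)$ we therefore have
$$\sum_{S\cap S'=\emptyset}|\langle\phi,\bar\xi_S\xi_{S'}\rangle|^2\le4^kE_J\sum_{|S''|=2k}|\langle\phi,\xi^J_{S''}\rangle|^2\le4^kE_J(Q_{2k}^J)^2 .$$
Thus
$$\|\zeta\|_{L^2(P_0)}\le2^kh_{2k}.\tag{13}$$

**Step 5: a Schatten bound free of $n$.** Put $\Xi=\beta^{1-\theta}\zeta^\theta$. We claim that
$$\|\Gamma(M,M)^\circ\|_p\le12g\|O\|_p+6g\,\Xi.\tag{14}$$

Split the singular value decomposition as $M=M'+M''$, where $M'$ contains the singular values with $s_j(M)^2>2\beta$. By (11), $s_j(M)^2\le s_j(O)+\beta$. So $s_j(M)^2\le2s_j(O)$ for each singular value of $M'$. Since $\|M''\|_\infty\le\sqrt{2\beta}$, it follows that
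$$\|M'\|_p\,\|M''\|_\infty\le\|M'\|_{2p}^2\le2\|O\|_p .$$

Let $X=\Gamma(M',M')+\Gamma(M',M'')+\Gamma(M'',M')$. By (9), $\|X\|_p\le6g\|O\|_p$. By (11) and the bound $\|\Gamma(M'',M'')\|_\infty\le2g\beta$,
$$\|\Gamma(M,M)^\circ-X\|_\infty\le3g\beta .$$
Thus each singular value $s_j$ of $\Gamma(M,M)^\circ$ above $6g\beta$ is at most $2s_j(X)$. By (12), the remaining singular values satisfy $\sum s_j^p\le(6g\beta)^{p-2}(g\zeta)^2$. Together these prove (14).

**Step 6: Gronwall's inequality.** Apply Itô's formula to $\operatorname{tr}O^p$, using (8). The terms in $dG$ contribute $-2p\operatorname{tr}(O^p\,dG)\le0$, because $p$ is even and $G$ is nondecreasing. The remaining drift is
$$p\operatorname{tr}(O^{p-1}D_0)+\frac p2\sum_{m=1}^d\sum_{j=0}^{p-2}\operatorname{tr}(O^jD_mO^{p-2-j}D_m).$$
In an eigenbasis of $O$, the weighted arithmetic–geometric mean inequality bounds each trace in the double sum by $\operatorname{tr}(O^{p-2}D_m^2)$. Since $\sum_{m\ge1}D_m^2=D^*D$, the drift is at most
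$$p\|O\|_p^{p-1}\|D_0\|_p+\tfrac{p(p-1)}2\|O\|_p^{p-2}\|D\|_p^2 .$$

Let $\Psi=(1+\operatorname{tr}O^p)^{2/p}$. By concavity and (14), the finite-variation part of $\Psi$ grows at rate at most
$$2\Psi^{1/2}\|D_0\|_p+p\|D\|_p^2\le Cpk^2(\Psi+\Xi^2).$$
For fixed $n$, the martingale integrands are bounded by (3), so the martingale part has mean zero. Since $\Psi(0)=1$,
$$E_0\|O(t)\|_\infty^2\le E_0\Psi(t)\le e^{Cpk^2T}\Big(1+\sup_{s\le T}E_0\,\Xi(s)^2\Big).\tag{15}$$

By (10), (13) and Hölder's inequality, both $\|\beta\|_{L^2(P_0)}$ and $\|\Xi\|_{L^2(P_0)}$ are at most $e^{Cpk^2\Lambda}q_{k-1}^2h_{2k}^{3\theta}$. By (11),
$$Q_k^2\le Q_{k-1}^2+\|O\|_\infty+\beta .$$
Taking $L^2(P_0)$ norms and using (15) gives $q_k^2\le e^{Cpk^2\Lambda}q_{k-1}^2h_{2k}^{3\theta}$. Since $h_{2k}\ge1$, the lemma follows. ∎

## Appendix C. Proof of Theorem 3.1

### C.1 The Uniform Bound

The first inequality in (i) is Cauchy–Schwarz. For the second, fix $b_1,\dots,b_n$. For each sign vector choose a control that nearly maximizes $\|\sum_i\varepsilon_iL^\pi_T(b_i)\|_{L^2(P_0)}$. Theorem 3.2, with $A_i=A(\cdot,b_i,Y)$ and $c_i=1$, gives
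$$E_\varepsilon\sup_\pi\Big\|\sum_i\varepsilon_iL_T^\pi(b_i)\Big\|_{L^2(P_0)}\le K\sqrt n,\qquad\text{and so}\qquad E_\varepsilon\sup_{Z\in\mathcal Z}\Big|\sum_i\varepsilon_iZ(b_i)\Big|\le K\sqrt n.\tag{16}$$
Now apply (F2) to the functions $b\mapsto E_0[\phi L_T^\pi(b)]$ with $\|\phi\|_{L^2(P_0)}\le1$. ∎

### C.2 The Donsker Property

Call a uniformly bounded class *approximable* if, for every $\eta>0$, it is contained in a sum $\mathcal G+\mathcal E$ such that

- $\mathcal G$ is a bounded subset of a finite-dimensional space of bounded functions, and
- $\sup_nE\sup_{f\in\mathcal E}|\mathbb G_nf|\le\eta$.

An approximable class is Donsker. Indeed, partition $\mathcal G$ into finitely many small pieces. This gives a finite partition of the class on which the expected oscillation of $\mathbb G_n$ is at most $3\eta$, and asymptotic tightness follows [14, Theorem 1.5.6]. Approximability is preserved by subsets, scalar multiples, finite sums and convex hulls. It therefore suffices to treat controls.

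**Expansion.** Replace $A$ by $zA$, with $z\in\mathbb C$, and expand the likelihood as $\sum_{k\ge0}z^kI_k^\pi(t,b)$. The term $I_0^\pi$ does not depend on $b$. For $k\ge1$,
$$dI_k^\pi=I_k^\pi\,a_0^\pi\cdot dY+I_{k-1}^\pi\,(A\psi^\pi)\cdot dY,\qquad I_k^\pi(0,b)=0.\tag{17}$$
Apply Theorem 3.2 with $2\kappa$ in place of $\kappa$, together with Cauchy's formula on $|z|=2$. This shows that the inequality of Theorem 3.2 holds for $I_k$, with $2^{-k}K$ in place of $K$. In particular, $\|I_k^\pi(t,b)\|_{L^2(P_0)}\le2^{-k}K$.

Let $\Phi(t,b,y)$ be bounded and measurable, with values in a Euclidean space. Let $\mathcal C_k(\Phi)$ be the class of functions
$$b\mapsto E_0\int_0^T\langle\vartheta_t,\Phi(t,b,Y)\rangle\,I_k^\pi(t,b)\,dt,$$
where $\pi$ is any control and $\|\vartheta\|_{L^2(dt\otimes P_0)}\le1$. Use Cauchy–Schwarz in $\vartheta$ and then argue as in C.1, with $c_i=\Phi(t,b_i,Y)$. This gives
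$$E\sup_{f\in\mathcal C_k(\Phi)}|\mathbb G_nf|\le2^{-k}KT^{3/8}\,\|\Phi\|_{L^8(dt\otimes\mu\otimes P_0)}.\tag{18}$$

**Lowering the level.** For progressive $G\in L^2(dt\otimes P_0)$, the solution of $dN=Na_0^\pi\cdot dY+G\cdot dY$ with $N_0=0$ satisfies $\sup_t\|N_t\|_{L^2}\le K\|G\|_{L^2}$. Consider the linear functionals
$$G\mapsto E_0[F^\pi N_T],\qquad G\mapsto E_0\int_0^T\phi_tN_t\,dt\quad(\|\phi\|_{L^2}\le1).$$
By the Riesz theorem, each has the form $E_0\int_0^T\vartheta'_t\cdot G_t\,dt$ with $\|\vartheta'\|_{L^2}\le K':=K(1+\sqrt T)$. Also $\vartheta'\cdot A\psi=\langle\vartheta'\psi^\top,A\rangle_{\rm HS}$. Let $c(b)$ be bounded and scalar, and let $\chi(t,y)$ be bounded and vector valued. For $k\ge1$, (17) then gives
$$E_0[F^\pi I_k^\pi(T,\cdot)]\in K'\,\mathcal C_{k-1}(A),\qquad\mathcal C_k(c\chi)\subset K'\|\chi\|_\infty\,\mathcal C_{k-1}(cA).\tag{19}$$

**Induction.** We show that every $\mathcal C_k(\Phi)$ is approximable, by induction on $k$. Finite sums of bounded products $c(b)\chi(t,y)$ are dense in $L^8(dt\otimes\mu\otimes P_0)$. By (18), it suffices to treat one such product. For $k=0$, the class consists of bounded multiples of $c$. For $k\ge1$, the second inclusion in (19) reduces the claim to level $k-1$.

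Finally, $Z_\pi=\sum_{k\ge0}E_0[F^\pi I_k^\pi(T,\cdot)]$. The term $k=0$ is a bounded constant. By (19), each other term ranges over an approximable class. By (18), the terms with $k>k_0$ contribute $O(2^{-k_0})$ to $E\sup|\mathbb G_n|$, uniformly in $n$. Hence $\mathcal Z$ is approximable. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 4.1

Write $V=V(\delta)$, $V_n=V_n(\delta)$ and $f(Z,\lambda)=-\lambda\delta-\lambda\log\mu(e^{-Z/\lambda})$. Define $f_n$ in the same way with $\mu_n$. Let $\rho_n$ be the supremum of $|f_n-f|$ over $\mathcal Z\times[\lambda_0,\infty)$.

**Part (i).** Both integrals inside the logarithms are at least $e^{-1/\lambda_0}$. Expanding the exponential gives
$$\rho_n\le e^{1/\lambda_0}\sum_{j\ge1}\frac{\lambda_0^{1-j}}{j!}\sup_{Z}|(\mu_n-\mu)(Z^j)| .$$
By (F2) and (16), the $j$-th supremum has expectation at most $jK/\sqrt n$. So $E\rho_n\le e_n$.

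For any $\nu$, the map $\lambda\mapsto-\lambda\log\nu(e^{-Z/\lambda})$ is nondecreasing. Hence
$$f(Z,\lambda)\le V-\Delta,\qquad f_n(Z,\lambda)\le V-\Delta+\rho_n\qquad(\lambda\le\lambda_0).\tag{20}$$
It follows that $|V_n-V|\le\rho_n$.

Suppose that $2\rho_n+\eta_n<\Delta$. By (20), the empirical dual supremum for $\hat\pi_n$ may be restricted to $\lambda\ge\lambda_0$, so the regret is at most $2\rho_n+\eta_n$. In the opposite case the regret is at most $2$. Since $\Delta\le2$, the regret is at most $2(2\rho_n+\eta_n)/\Delta$ in both cases. Taking expectations proves (i).

**The maximizers.** Put $\lambda_1=\lambda_0+3/\delta$. For $\lambda\ge\lambda_1$, both $f$ and $f_n$ are at most $-2$, whereas $V,V_n\ge-1$. By Theorem 3.1(ii) and (F3), the closure $\bar{\mathcal Z}$ of $\mathcal Z$ in $L^2(\mu)$ is compact, and it is convex. So $f$ attains its supremum $V$ on a nonempty compact set $\mathcal M\subset\bar{\mathcal Z}\times[\lambda_0,\lambda_1]$.

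Let $r_{Z,\lambda}=e^{-Z/\lambda}/\mu(e^{-Z/\lambda})$. If $(Z,\lambda)$ is the midpoint of $(Z',\lambda')$ and $(Z'',\lambda'')$, then
$$e^{-Z/\lambda}=(e^{-Z'/\lambda'})^s(e^{-Z''/\lambda''})^{1-s},\qquad s=\frac{\lambda'}{\lambda'+\lambda''}.$$
By Hölder's inequality, $f$ is jointly concave, and equality at a midpoint forces $r_{Z',\lambda'}=r_{Z'',\lambda''}$. Thus $\mathcal M$ is convex and all its points share one density $r^*$. By Danskin's theorem, the projection of $\mathcal M$ on the $\lambda$-axis is $[\lambda_-,\lambda_+]$.

Let $\nu^*=r^*\mu$ and $(Z^*,\lambda^*)\in\mathcal M$. The first-order condition in $\lambda$ gives ${\rm KL}(\nu^*\|\mu)=\delta$ and $\nu^*(Z^*)=V$. The first-order condition in $Z$ gives $\nu^*(Z)\le\nu^*(Z^*)$ for all $Z\in\bar{\mathcal Z}$. So $\nu^*$ is least favorable. If $\nu$ is another least favorable prior, then
$$V+\lambda^*\delta\ \ge\ \nu(Z^*)+\lambda^*{\rm KL}(\nu\|\mu)\ =\ V+\lambda^*\delta+\lambda^*{\rm KL}(\nu\|\nu^*),$$
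and so $\nu=\nu^*$.

**The limit law and part (iii).** By (F3), the class $\{r_{Z,\lambda}:Z\in\mathcal Z,\ \lambda_0\le\lambda\le\lambda_1\}$ is Donsker. Uniformly on this set,
$$\sqrt n\,(f_n-f)(Z,\lambda)=-\sqrt n\,\lambda\log\big(1+n^{-1/2}\mathbb G_nr_{Z,\lambda}\big)=-\lambda\,\mathbb G_nr_{Z,\lambda}+o_p(1).$$
Put $N_n=-\mathbb G_nr^*$ and $m_n=\max\{\lambda_-N_n,\lambda_+N_n\}$. Then $N_n\Rightarrow N$, because $\operatorname{Var}_\mu(r^*)=\chi^2(\nu^*\|\mu)$.

Let $(Z_n,\ell_n)\in\mathcal Z\times[\lambda_0,\lambda_1]$ be any random sequence with $f(Z_n,\ell_n)\to V$ in probability. By compactness, its distance to $\mathcal M$ tends to zero in probability. Asymptotic equicontinuity then gives
$$\sqrt n\,(f_n-f)(Z_n,\ell_n)=\ell_nN_n+o_p(1)\le m_n+o_p(1).\tag{21}$$

First take $\ell_n=\lambda_\pm$ and deterministic $Z_n$ with $f(Z_n,\lambda_\pm)\ge V-1/n$. The equality in (21) gives
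$$\sqrt n\,(V_n-V)\ge m_n+o_p(1).$$

Next let $\eta_n=o(n^{-1/2})$ and $Z_n=Z_{\hat\pi_n}$; such policies exist, for example with $\eta_n=1/n$. Choose $\ell_n$ with $f_n(Z_n,\ell_n)\ge V_n-\eta_n-1/n$. By (20) and the choice of $\lambda_1$, we have $\ell_n\in[\lambda_0,\lambda_1]$ with probability tending to one. Also $f(Z_n,\ell_n)\to V$ in probability. So (21) gives
$$\sqrt n\,(V_n-V)+\sqrt n\,\big(V-f(Z_n,\ell_n)\big)\le m_n+o_p(1).$$
The second term on the left is nonnegative. Comparing the last two displays, it is $o_p(1)$, and $\sqrt n(V_n-V)=m_n+o_p(1)$. This proves the limit law. Since $\mathcal R_\delta(\hat\pi_n;\mu)\ge f(Z_n,\ell_n)$, it also proves (iii). Finally, the convex function $V$ is differentiable outside a countable set. ∎

### D.2 Proof of Theorem 4.2

Optimal-transport duality [16, Theorem 1] states that, for continuous $Z_\pi$ and $\delta>0$,
$$\mathcal R_\delta^c(\pi;\mu)=\sup_{\lambda\ge0}\{\mu(Z_\pi^\lambda)-\lambda\delta\},\qquad Z^\lambda(b):=\min_{b'\in\mathbb B}\{Z(b')+\lambda c(b,b')\}.$$
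By Girsanov's theorem and Pinsker's inequality, each $Z\in\mathcal Z$ is $\ell\sqrt T$-Lipschitz, so the duality applies. It suffices to bound $E\sup_{Z,\lambda}|(\mu_n-\mu)(Z^\lambda)|$. Note that $|Z^\lambda|\le1$, and that $Z\mapsto Z^\lambda$ is nonexpansive in the supremum norm.

Let $\eta\le1$. If $\mathcal Z$ $\eta/4$-shatters $v$ points, then (16) at those points gives $v\eta/4\le K\sqrt v$. So $v\le16K^2/\eta^2$. Apply (F4) on an $\eta/(\ell\sqrt T)$-net of $\mathbb B$, which can be chosen with at most $(1+2D\ell\sqrt T/\eta)^m$ points. We obtain a $4\eta$-cover of $\mathcal Z$ in the supremum norm on $\mathbb B$, with centers in $\mathcal Z$, whose log-cardinality is at most
$$K^2m^2\eta^{-2}\log^2\big((2+D\ell\sqrt T)/\eta\big).$$

For each center $Z$, the vector $(Z^\lambda(b_i))_{i\le n}$ is coordinatewise nondecreasing in $\lambda$. After rounding to multiples of $\eta$, it takes at most $1+3n/\eta$ values. So on the sample, the class $\{Z^\lambda\}$ has a $5\eta$-cover whose log-cardinality exceeds the last display by at most $\log(1+3n/\eta)$. Symmetrization and Dudley's entropy integral, truncated at $\eta=n^{-1/2}$, give the stated bound. ∎

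## Appendix E. Proof of Theorem 5.1

Let $\Phi$ now denote the standard normal distribution function.

**Part (i).** Put $I=\kappa^2T$, $d=\lceil e^{I/12}/2\rceil$, $\mathbb B=[d]\times\{-1,1\}$ and $U=[-1,1]$. For $b=(j,s)$, let the drift be $\kappa e_j$ on the first third of $[0,T]$, zero on the middle third, and $\kappa se_1$ on the last third. The payoff is $v\operatorname{sign}(Y^1_T-Y^1_{2T/3})$, where $v$ is the average of the control over the middle third. Then
$$Z_\pi(j,s)=\rho\,s\,v_\pi(j),\qquad\rho=2\Phi(\sqrt{I/3})-1\ge0.4,$$
where $v_\pi(j)\in[-1,1]$ is the expectation of $v$ given $j$.

Let $\eta=\min\{1/2,\sqrt{d/(32n)}\}$. For $\omega\in\{-1,1\}^d$, let $\mu_\omega$ be the prior under which $j$ is uniform and $E[s\mid j]=\eta\omega_j$. Then
$$\mu_\omega(Z_\pi)=\frac{\rho\eta}d\sum_j\omega_jv_\pi(j).$$

Let $\hat\jmath$ be the index of the largest coordinate of $Y_{T/3}$. It differs from $j$ with probability at most $(d-1)e^{-I/12}/2\le1/4$. Playing $\omega_{\hat\jmath}$ therefore earns at least $\rho\eta/2$.

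Now draw $\omega$ uniformly. Flipping $\omega_j$ changes the law of the $n$ samples by at most $4n\eta^2/d$ in KL divergence. By Pinsker's inequality and convexity of total variation,
$$E\big|E[\omega_j\mid b_1,\dots,b_n]\big|\le\eta\sqrt{2n/d}\le1/4 .$$
So any rule earns at most $\rho\eta/4$ on average. Its expected regret is therefore at least $\rho\eta/4$ for some $\omega$, which gives the claim.

**Part (ii).** Let $\mu$ be uniform on $[2n]$, let $U=[-1,1]$, and split $[0,1]$ into $2n$ equal intervals $J_j$.

- For $t\le1$, put $A(t,j,y)=\sqrt{2n}\,\mathbf 1_{J_j}(t)$ and $\psi=u$.
- For $1<t\le2$, let $A(t,j,y)$ be the sign of the increment of $y$ over $J_j$, and put $\psi=1$.

Then $\int_0^2A^2\,dt\le2$. Take the payoff $\operatorname{sign}(Y_2-Y_1)$. A control equal to $u_j\in\{-1,1\}$ on $J_j$ has $Z_\pi(j)=\rho_1^2u_j$, where $\rho_1=2\Phi(1)-1$. Choose $u_j=1$ exactly for the sampled indices. Then $\mu_n(Z_\pi)=\rho_1^2>0.46$, while $\mu(Z_\pi)\le0$.

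**Part (iii).** Let $\mu$ be the uniform product measure on $\{-1,1\}^{\mathbb N}$. Take $U=\mathbb N$, $T=1$, the drift $a(t,b,y,u)=b(u)$, and the payoff $\operatorname{sign}Y_1$. Almost surely some action $u$ has $b_i(u)=1$ for all $i\le n$. The constant control $u$ then has $\mu_n(Z_u)=\rho_1>0.68$ and $\mu(Z_u)=0$. ∎
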